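\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pcol}{P_{\mathrm{col}}}
\newcommand{\Pdbl}{P_{\mathrm{dbl}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Rea}{Re}

\title{Beta diffusion trees and the depth of nested feature allocation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many levels a nested feature allocation scheme needs in order to approximate a \emph{beta diffusion tree} on $N$ objects. \citet{HKG} showed that the scheme recovers the tree as its number of levels $L$ tends to infinity, without a rate. We prove that the total variation error has exact order $\min\{1,L_N/L\}$ for all $N$ and $L$. Here $L_N$ is an explicit constant times $(\log N)^{1/4}\exp(2\sqrt{a\log N})$, and $a$ is the product of the two replicate parameters. As $N\to\infty$, the error is asymptotic to $1-\EE\exp(-WL_N/L)$, uniformly in $L$, for a random variable $W$ whose law involves no parameters. The proof also yields the growth rate, the variance and the limit law of the number of features, together with the distribution of their sizes.
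\end{abstract}

\section{Introduction}

A feature allocation places each of $N$ objects in any number of groups, called features. The beta diffusion tree of \citet{HKG} is a prior on feature allocations whose features are the leaves of a random tree, so that features with a recent common ancestor tend to hold the same objects. Like the Indian buffet process \citep[IBP;][]{GG}, it is the limit of a finite model built from beta random variables, in this case a nested scheme with $L$ levels. To use the finite model in place of the tree, one must choose $L$. The choice has to depend on $N$, because the tree acquires more nodes as objects are added. We determine this dependence exactly.

\subsection{Finite schemes, infinite limits, and sample size}

The model has replicate parameters $\lambda_r,\theta_r>0$ and stop parameters $\lambda_s,\theta_s>0$. Put $a=\lambda_r\theta_r$ and $b=\lambda_s\theta_s$, let $\psi$ be the digamma function, and put $\kappa_0=a(\psi(1)-\psi(\theta_r))$. For $N\ge2$, define
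\begin{equation}\label{eq:scales}
m_N=\frac{e^{\kappa_0}\exp(2\sqrt{a\log N})}{2\sqrt{\pi}\,(a\log N)^{1/4}},
\qquad
L_N=\frac{(a+b)(3a+2b)}{2a^{3/2}}\sqrt{\log N}\;m_N .
\end{equation}

The infinite limit theorem of \citet[Theorem~2]{HKG} is obtained by letting $L\to\infty$ in the predictive rule of one object, with the number of earlier objects fixed. It gives no error bound and does not allow $N$ to grow with $L$. Our main result, Theorem~\ref{thm:main}, concerns the total variation distance $d(N,L)$ between the nested scheme and the beta diffusion tree with its node times rounded to the $L$ levels. It states that
\[
d(N,L)\asymp\min\{1,L_N/L\},
\qquad
d(N,L)\sim 1-\EE\, e^{-WL_N/L}.
\]
The first relation holds for all $N\ge2$ and all admissible $L$, and remains true if the node times are discarded. The second holds as $N\to\infty$, uniformly in $L$. In particular, the approximation succeeds if and only if $L/L_N\to\infty$. The required depth grows faster than every power of $\log N$ and more slowly than every power of $N$.

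The variable $W$ enters through the number of features $K_N$. \citet[Theorems~3 and~4]{HKG} proved that $K_N$ is finite and expressed its mean through an $N\times N$ matrix exponential. They left its variance as a question. We give the variance exactly, and we show that $\EE K_N\sim m_N$, that $\Var K_N\sim m_N^2/3$, and that $K_N/m_N$ converges to $W$ in distribution but does not converge in probability.

\subsection{Related work}

The Dirichlet diffusion tree \citep{Neal} and the Pitman--Yor diffusion tree are also limits of nested schemes \citep{TBE,KG}. Total variation bounds that depend on the sample size are available for finite approximations of the IBP and of other priors based on completely random measures \citep{CHHB,NHMMB}. Those bounds concern features with no tree structure. We know of no earlier rate for the beta diffusion tree, and no earlier asymptotics for its number of features.

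The closest probabilistic work is that of \citet{BCM} on \emph{branching-stable processes}, which are exactly self-similar. Their Theorem~3.4 shows that the number of particles in $(-\infty,x]$, divided by its mean, converges in law as $x\to\infty$ to the terminal value of an additive martingale. Our $W$ is that terminal value when the offspring form a unit Poisson process on the quadrant. Its law was described explicitly by \citet{Yang}, so neither $W$ nor the description of its law below is new. Domains of attraction of branching-stable processes were studied by \citet{BY}. The beta diffusion tree is not self-similar, its frequencies decrease along branches, and it is observed through a finite sample. We therefore prove the estimates that we need directly.

Several of our tools are borrowed. The representation in Section~\ref{sec:definetti} applies, along every branch, the link between the IBP and the beta process found by \citet{TJ}. It resembles the Poisson construction of fragmentations \citep{Bertoin06}, and its logarithmic frequencies form a branching L\'evy process \citep{BM}. Counting particles by inverting complex additive martingales is the method of \citet{Biggins}. Additive martingales were applied to occupancy counts in nested partitions by \citet{Bertoin08} and \citet{IM}.

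\subsection{Outline of the article}

Section~\ref{sec:bdt} recalls the beta diffusion tree, identifies its mixing measure, and describes the number and sizes of its features. Section~\ref{sec:limit} states and proves the main theorem. Section~\ref{sec:conclusion} discusses what remains open. The branching process estimates are proved in Appendix~\ref{app}.

\section{The beta diffusion tree}\label{sec:bdt}

The four parameters are fixed throughout. Positive constants $c,C$, and the constants implicit in $O(\cdot)$, never depend on $N$, $L$ or time. We write $[N]=\{1,\dots,N\}$, and $B(\cdot,\cdot)$ for the beta function. Define measures on $(0,1)$ by
\[
\nu_r(\dee u)=a\,u^{-1}(1-u)^{\theta_r-1}\dee u,
\qquad
\nu_s(\dee u)=b\,u^{-1}(1-u)^{\theta_s-1}\dee u,
\]
and, for $1\le k\le n$, set
\begin{equation}\label{eq:rates}
\begin{split}
r_{n,k}&=\int u^k(1-u)^{n-k}\nu_r(\dee u)=aB(k,\theta_r+n-k),\\
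s_{n,k}&=\int u^k(1-u)^{n-k}\nu_s(\dee u)=bB(k,\theta_s+n-k).
\end{split}
\end{equation}

The \emph{tree structure} $\Tcal_N$ starts at time $0$ with one branch carrying the set $[N]$. Branches evolve independently. A branch carrying a set $A$ of $n$ objects can end in two ways:
\begin{enumerate}
\item \textbf{replicate:} For each non-empty $R\subseteq A$, at rate $r_{n,|R|}$, it is succeeded by an original branch carrying $A$ and a divergent branch carrying $R$.
\item \textbf{stop:} For each non-empty $S\subseteq A$, at rate $s_{n,|S|}$, it is succeeded by an original branch carrying $A\setminus S$, or by nothing if $S=A$.
\end{enumerate}
Each internal node is labeled by its time and its set $R$ or $S$. The $K_N$ branches alive at time $1$ end in leaves, and their sets are the features. We let $K_{N,j}$ be the number of features with $j$ objects. The total replicate and stop rates are
\[
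\beta_n=a\sum_{i=0}^{n-1}\frac1{\theta_r+i},\qquad
\mu_n=b\sum_{i=0}^{n-1}\frac1{\theta_s+i},
\]
and we put $\rho_n=\beta_n+\mu_n$, with $\rho_0=0$.

This process has the law of the sequential construction of \citet{HKG}: the density computed in the proof of their Theorem~1 has one factor \eqref{eq:rates} per internal node and one factor $\exp(-\rho_n\times\text{length})$ per branch. The spatial diffusion along the branches has no effect on $\Tcal_N$ and plays no part here.

\subsection{The objects are conditionally independent}\label{sec:definetti}

We build a countable family of \emph{paths}, starting from a root path $\varnothing$ born at time $0$. From its birth time $t_v$ onward, each path $v$ carries its own independent Poisson processes of \emph{replicate atoms} and \emph{stop atoms} $(t,u)$, with intensities $\dee t\,\nu_r(\dee u)$ and $\dee t\,\nu_s(\dee u)$. Each replicate atom gives birth to a new path.

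Each path has a \emph{frequency} $X_v(t)$, which is zero before $t_v$. We set $X_\varnothing(0)=1$. A stop atom $(t,u)$ of $v$ multiplies $X_v$ by $1-u$, and the path born at a replicate atom $(t,u)$ of $v$ has initial frequency $uX_v(t)$. Since $\int|\log(1-u)|\,\nu_s(\dee u)<\infty$, frequencies stay positive after birth. We call this whole structure the \emph{environment} $\Ecal$.

Given $\Ecal$, every object tosses an independent coin with heads probability $u$ at every atom $(t,u)$. Every object starts with one particle on the root path. A particle is removed when it meets a stop atom at which its object has heads. It sends a copy to the new path when it meets a replicate atom at which its object has heads. Let $n_v(t)$ be the number of objects of $[N]$ on path $v$ at time $t$.

\begin{thm}[de Finetti representation]\label{thm:definetti}
For every $N$, the tree traced during $[0,1]$ by the first $N$ objects has the law of $\Tcal_N$. Given $\Ecal$, the objects are independent and identically distributed, and $n_v(t)$ is binomial with parameters $N$ and $X_v(t)$.
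\end{thm}

\begin{proof}
Discard the atoms at which all $N$ objects have tails. The other atoms occur on each path at the finite rate $\rho_N$. The paths that they generate form a Yule process, so the motion is well defined.

Fix a set $A$ of $n$ objects. By the marking theorem and \eqref{eq:rates}, the replicate atoms of a path whose set of heads within $A$ is $R\ne\emptyset$ form a Poisson process of rate $r_{n,|R|}$. The same holds for stop atoms, with rates $s_{n,|S|}$. These processes are independent across sets and paths and have independent increments. This gives the dynamics of $\Tcal_N$.

Finally, an object is on $v$ at time $t$ exactly when it has heads at the births along the ancestral line of $(v,t)$ and tails at all stop atoms on that line. Given $\Ecal$, this has probability $X_v(t)$.
\end{proof}

From now on, all the trees $\Tcal_N$ are constructed together in this way.

\subsection{Properties}\label{sec:properties}

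Let $(\tau_i,y_i)$ be the points of a unit Poisson process on $(0,\infty)^2$. Our limits are expressed through the non-negative process $(W_s)_{s>0}$, with unit means and finite variances, whose finite-dimensional distributions satisfy
\begin{equation}\label{eq:fixed}
(W_s)_{s>0}\overset d=\Bigl(\sum_i e^{-\tau_i\sqrt s-y_i/\sqrt s}\,W^{(i)}_s\Bigr)_{s>0}.
\end{equation}
Here the $W^{(i)}$ are independent copies of the process, independent of the points. In Lemma~\ref{lem:W} we check that these distributions exist and are unique, that all $W_s$ have the law of a single variable $W>0$, and that
\begin{equation}\label{eq:cov}
\Cov(W_s,W_{s'})=\frac{\sqrt{ss'}}{s+\sqrt{ss'}+s'} .
\end{equation}
The Laplace transform $\varphi(x)=\EE e^{-xW}$ is given by a quadrature \citep[cf.][]{Yang}:
\begin{equation}\label{eq:phi}
\varphi(x)=e^{-g}\quad\text{when}\quad
x=g\exp\int_0^g\Bigl(\frac1{\sqrt{2(u-1+e^{-u})}}-\frac1u\Bigr)\dee u .
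\end{equation}

\begin{thm}[Number and sizes of the features]\label{thm:features}
The following hold as $N\to\infty$.
\begin{enumerate}
\item[(i)] $\EE K_N\sim m_N$ and $\Var K_N\sim m_N^2/3$.
\item[(ii)] The finite-dimensional distributions of $(K_{\lfloor N^s\rfloor}/m_{\lfloor N^s\rfloor})_{s>0}$ converge to those of $(W_s)_{s>0}$. In particular, $K_N/m_N$ converges to $W$ in distribution. It does not converge in probability.
\item[(iii)] For every $j\ge1$, $\sqrt{\log N}\,K_{N,j}/K_N\to\sqrt a/j$ in probability. For every $y>0$, the proportion of features with more than $\exp(y\sqrt{(\log N)/a})$ objects tends to $e^{-y}$ in probability.
\end{enumerate}
\end{thm}

The stop parameters appear in none of these limits. We deduce the theorem from an estimate for weighted counts of branches, which we also need in Section~\ref{sec:limit}. For a function $f$ with $f(0)=0$, put
\[
K_N(t;f)=\sum_v f(n_v(t)).
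\]
Let $f_0(n)=\one\{n\ge1\}$, and for integers $p\ge1$ let $f_p(n)=(\log n)^p$, with $f_p(0)=0$. Thus $K_N=K_N(1;f_0)$ and $K_{N,j}=K_N(1;\one_{\{j\}})$. We also write
\[
q=q_N=\sqrt{a/\log N},\qquad J_N=[1-q^{3/4},1],\qquad m_N(t)=m_Ne^{-(1-t)a/q}.
\]

\begin{prop}[Weighted counts]\label{prop:counts}
There are random variables $V_N\ge0$, determined by the environment up to time $1/2$, with the following properties as $N\to\infty$.
\begin{enumerate}
\item[(a)] $\EE V_N=1$ and $\EE V_N^2\to4/3$. The finite-dimensional distributions of $(V_{\lfloor N^s\rfloor})_{s>0}$ converge to those of $(W_s)_{s>0}$.
\item[(b)] For fixed $p\ge0$ and $j\ge1$, uniformly in $t\in J_N$,
\[
\Bigl\|\frac{q^pK_N(t;f_p)}{m_N(t)}-p!\,V_N\Bigr\|_2\to0,
\qquad
\Bigl\|\frac{K_N(t;\one_{\{j\}})}{q\,m_N(t)}-\frac{V_N}j\Bigr\|_2\to0 .
\]
\item[(c)] For fixed $p\ge0$, large $N$ and all $t\in[0,1]$, we have $\EE K_N(t;f_p)\le Cq^{-p-1/2}m_N(t)$.
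\end{enumerate}
\end{prop}

The proposition is proved in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:features}]
Taking $t=1$ and $p=0$ gives $\|K_N/m_N-V_N\|_2\to0$. Part (a) then gives (i) and the convergence in (ii). If $K_N/m_N$ converged in probability, then $K_N/m_N-K_{N^2}/m_{N^2}$ would tend to zero in probability. This would force $W_1=W_2$ almost surely, contrary to \eqref{eq:cov}.

Since $W>0$, we may divide the estimates in (b) by the estimate for $K_N$. This gives the first claim of (iii). It also shows that the average of $(q\log n_v(1))^p$ over the features tends to $p!$ in probability, for every $p$. These moments determine the standard exponential law. The second claim follows by applying the method of moments along subsequences on which all the averages converge almost surely.
\end{proof}

The variance also has a closed form for finite $N$. For $\Rea z>0$, define
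\begin{equation}\label{eq:kappa}
\begin{split}
\kappa(z)&=\int u^z\nu_r(\dee u)-\int\bigl(1-(1-u)^z\bigr)\nu_s(\dee u)\\
&=aB(z,\theta_r)-b\bigl(\psi(\theta_s+z)-\psi(\theta_s)\bigr).
\end{split}
\end{equation}

\begin{prop}[Exact variance]
Writing $i=|A|$, $j=|A'|$ and $k=|A\cup A'|$, we have
\[
\Var K_N=\sum_{\emptyset\ne A,A'\subseteq[N]}(-1)^{i+j}\bigl(\kappa(k)+\mu_i+\mu_j\bigr)
\int_0^1e^{t\kappa(k)+(1-t)(\kappa(i)+\kappa(j))}\dee t .
\]
\end{prop}

\begin{proof}
Let $Y_A(t)$ count the branches at time $t$ whose set contains $A$. By inclusion--exclusion, $K_N=\sum_{A\ne\emptyset}(-1)^{|A|-1}Y_A(1)$. The process $Y_A$ is a linear birth and death process with rates $aB(i,\theta_r)$ and $\mu_i$, so its mean is $e^{t\kappa(i)}$.

The processes $Y_A$ and $Y_{A'}$ jump together only at branches containing $A\cup A'$, and then in the same direction. Such jumps occur at rate $aB(k,\theta_r)+\mu_i+\mu_j-\mu_k$ per branch. Hence
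\[
\frac{\dee}{\dee t}\Cov(Y_A,Y_{A'})=(\kappa(i)+\kappa(j))\Cov(Y_A,Y_{A'})+(\kappa(k)+\mu_i+\mu_j)e^{t\kappa(k)} .
\]
Solve this equation with initial value zero and sum over $A,A'$.
\end{proof}

\section{The error of a nested feature allocation scheme}\label{sec:limit}

Let $L>\max\{\lambda_r,\lambda_s\}$ be an integer, and put $h=1/L$. The nested scheme of \citet{HKG} has the single set $[N]$ at level $0$. Each non-empty set $A$ at a level $j<L$ draws independent variables
\[
p^{(1)}\sim\mathrm{beta}(\theta_s-bh,\,bh),\qquad p^{(2)}\sim\mathrm{beta}(ah,\,\theta_r-ah).
\]
It has two children at level $j+1$. Each of its objects enters the first with probability $p^{(1)}$ and the second with probability $p^{(2)}$, all independently.

Write the two children as $A\setminus S$ and $R$. If $R=S=\emptyset$, the branch simply continues. Otherwise we record a node at time $jh$, labeled by $R$ and $S$. It is a replicate node if only $R$ is non-empty, a stop node if only $S$ is non-empty, and a \emph{double node} if both are non-empty. The non-empty sets at level $L$ are the leaves. Call the resulting tree $\Tcal_{N,L}$.

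The node times of $\Tcal_N$ have densities, so a comparison in total variation must either round them or discard them. We consider both options:
\begin{itemize}
\item $d(N,L)$ is the total variation distance between the laws of $\Tcal_{N,L}$ and of $\Tcal_N$ with its node times rounded down to multiples of $h$;
\item $d^\circ(N,L)$ is the distance after the node times have been erased from both trees.
\end{itemize}

\begin{thm}[Sharp infinite limit]\label{thm:main}
Let $L_N$ and $\varphi$ be given by \eqref{eq:scales} and \eqref{eq:phi}. Then
\begin{equation}\label{eq:profile}
\lim_{N\to\infty}\ \sup_{L>\max\{\lambda_r,\lambda_s\}}\ \Bigl|\frac{d(N,L)}{1-\varphi(L_N/L)}-1\Bigr|=0 .
\end{equation}
Moreover, for all $N\ge2$ and all $L>\max\{\lambda_r,\lambda_s\}$,
\begin{equation}\label{eq:order}
c\min\{1,L_N/L\}\le d^\circ(N,L)\le d(N,L)\le C\min\{1,L_N/L\}.
\end{equation}
\end{thm}

For fixed $N$, this recovers the infinite limit theorem with the exact rate $1/L$. For growing $N$, the distance $d(N,L)$ is asymptotic to $L_N/L$ if $L/L_N\to\infty$, and tends to one if $L/L_N\to0$. A scheme with $L$ levels is thus accurate until $\log N$ reaches about $(\log L)^2/(4a)$.

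The idea of the proof is that each model can produce something that the other cannot. The nested scheme can produce double nodes, and the beta diffusion tree can place two adjacent nodes in one level. We show that the second event is the more likely one, and that all remaining differences are of smaller order. Pairs of adjacent nodes in one level occur mostly just before time $1$, at a rate proportional to a random factor that is fixed early in the tree. This factor becomes $W$.

\subsection{Comparing the models within one level}

A \emph{cell} at level $j\in\{0,\dots,L-1\}$ is a branch of $\Tcal_N$ alive at time $jh$, or a non-empty set at level $j$ of the nested scheme. Its \emph{outcome} is the part of the tree that grows from it during $[jh,(j+1)h)$, without node times. In both models the outcomes are drawn level by level. Given the earlier levels, they are independent, with laws that depend only on the sets of the cells. The tree with rounded times and its list of outcomes determine each other.

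An outcome is \emph{simple} if it consists of no node, one replicate node, or one stop node. A tree is simple if all its outcomes are. A non-simple outcome of the nested scheme is a double node. A non-simple outcome of $\Tcal_N$ contains two adjacent internal nodes, and we call it a \emph{collision}. Only simple trees are possible in both models.

For a cell with $n$ objects, let $\alpha_n$ be the probability of a collision in $\Tcal_N$, and let $\alpha_n'$ be the probability of a double node in $\Tcal_{N,L}$. Put $\delta=h(1+\log N)$, $\omega(0)=0$, and
\begin{equation}\label{eq:omega}
\omega(n)=\frac12\sum_{k=1}^n\binom nk\bigl[r_{n,k}(\rho_n+\rho_k)+s_{n,k}\,\rho_{n-k}\bigr].
\end{equation}

\begin{lem}\label{lem:cell}
There is $\delta_0>0$ such that the following hold uniformly for $\delta\le\delta_0$ and $1\le k\le n\le N$.
\begin{enumerate}
\item[(a)] In both models, the outcome consisting of one replicate node with a given set of size $k$ has probability $hr_{n,k}(1+O(\delta))$. The same holds for stop nodes, with $s_{n,k}$.
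\item[(b)] $\alpha_n=h^2\omega(n)(1+O(\delta))$ and $c\,\alpha_n\le\alpha_n'\le\alpha_n\le C\delta^2$.
\end{enumerate}
Furthermore, $\omega(n)=c_0(\log n)^2+O(1+\log n)$, where $c_0=(a+b)(3a+2b)/4$.
\end{lem}

\begin{proof}
\textbf{(i) Probabilities in the beta diffusion tree.}
Consider a possible first node with rate $w$. Let $\rho'$ be the total rate of the branches that succeed it, so that $\rho'=\rho_n+\rho_k$ or $\rho'=\rho_{n-k}$. Both $h\rho_n$ and $h\rho'$ are $O(\delta)$. The probability that this is the only node of the outcome is
\[
w\int_0^he^{-\rho_nt-\rho'(h-t)}\dee t=wh(1+O(\delta)).
\]
The probability that it is the first of several nodes is
\[
w\int_0^he^{-\rho_nt}\bigl(1-e^{-\rho'(h-t)}\bigr)\dee t=\tfrac12w\rho'h^2(1+O(\delta)).
\]
Summing the last expression gives the formula for $\alpha_n$.

\medskip\noindent\textbf{(ii) Probabilities in the nested scheme.}
Write $(x)_k$ for the rising factorial. The set $R$ equals a given set of size $k$ with probability $(ah)_k(\theta_r-ah)_{n-k}/(\theta_r)_n$. Since harmonic sums up to $N$ are $O(1+\log N)$,
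\[
(ah)_k=ah\,(k-1)!\,(1+O(\delta))\quad(k\ge1),
\qquad
(\theta_r-ah)_{n-k}=(\theta_r)_{n-k}(1+O(\delta)).
\]
The probability is therefore $hr_{n,k}(1+O(\delta))$ for $k\ge1$, and $1+O(\delta)$ for $k=0$. The set $S$ is independent of $R$ and obeys the corresponding formulas. This proves (a) and gives $\alpha_n'=h^2\beta_n\mu_n(1+O(\delta))$.

\medskip\noindent\textbf{(iii) Collisions are more likely than double nodes.}
Let $R$ and $S$ range over the non-empty subsets of the cell. By \eqref{eq:rates},
\[
\mu_{|R|}=\sum_{S:\,R\cap S\ne\emptyset}s_{n,|S|},
\qquad
\beta_{n-|S|}=\sum_{R:\,R\setminus S\ne\emptyset}r_{n,|R|}.
\]
Every pair $(R,S)$ satisfies $R\cap S\ne\emptyset$ or $R\setminus S\ne\emptyset$. Hence
\[
\sum_Rr_{n,|R|}\,\mu_{|R|}+\sum_Ss_{n,|S|}\,\beta_{n-|S|}\ge\beta_n\mu_n .
\]
Together with \eqref{eq:omega} and the monotonicity of $\rho_n$, this gives
\[
\beta_n\mu_n+\tfrac12\beta_n^2\le\omega(n)\le\rho_n^2 .
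\]
The ratio $\beta_n/\mu_n$ is bounded away from zero and infinity, so (b) follows for small $\delta_0$.

\medskip\noindent\textbf{(iv) Growth of $\omega$.}
For $k\le n/2$,
\[
\binom nkr_{n,k}=\frac ak\prod_{i=0}^{k-1}\frac{n-i}{n-i+\theta_r-1}=\frac ak\bigl(1+O(k/n)\bigr).
\]
These terms sum to $a\log n+O(1)$. Since also $\beta_n=a\log n+O(1)$, the terms with $k>n/2$ sum to $O(1)$. The same statements hold for $s_{n,k}$, with $b$ in place of $a$. Using $\rho_k=(a+b)\log k+O(1)$ for $k\ge1$, we obtain
\[
2\omega(n)=(a+b)\bigl(a+\tfrac a2+b\bigr)(\log n)^2+O(1+\log n).\qedhere
\]
\end{proof}

\subsection{The distance is governed by collisions}

Let $\Pcol=\Pcol(N,L)$ be the probability that $\Tcal_N$ has a collision. Let $\Pdbl=\Pdbl(N,L)$ be the probability that $\Tcal_{N,L}$ has a double node. Each event is impossible in the other model, and double nodes can be recognized without their times. Hence, for all $N$ and $L$,
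\begin{equation}\label{eq:trivial}
d(N,L)\ge\Pcol,\qquad d(N,L)\ge d^\circ(N,L)\ge\Pdbl .
\end{equation}

\begin{lem}\label{lem:reduction}
Suppose that $\delta\le\delta_0$, and put $\eta=\bigl(\delta^3L\sup_{t\le1}\EE K_N(t;f_0)\bigr)^{1/2}$. Then
\[
d(N,L)\le\Pcol+C\eta,\qquad \Pdbl\ge c\,(\Pcol-C\eta).
\]
\end{lem}

\begin{proof}
For a cell with $n$ objects, let $P$ and $Q$ be the outcome laws in $\Tcal_N$ and $\Tcal_{N,L}$. Define a third probability law by
\[
Q^*(o)=\frac{1-\alpha_n}{1-\alpha_n'}\,Q(o)\quad\text{for simple }o,
\qquad
Q^*(o)=P(o)\quad\text{for collisions }o .
\]
By Lemma~\ref{lem:cell}(b), $Q^*\le Q$ on simple outcomes. Let $\PP,\QQ,\QQ^*$ be the laws of the trees grown from $P,Q,Q^*$. They are supported on a countable set, and $\QQ^*\le\QQ$ on simple trees.

On outcomes with one node, $Q^*=P(1+O(\delta))$, and these outcomes have total mass $O(\delta)$. The two laws agree on collisions. They therefore differ by $O(\delta^2)$ on the outcome with no node, which has mass at least $1/2$ if $\delta_0$ is small. Thus
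\[
\mathrm{KL}(P\,\|\,Q^*)\le\sum_o\frac{(P(o)-Q^*(o))^2}{Q^*(o)}\le C\delta^3 .
\]
By the chain rule for relative entropy, $\mathrm{KL}(\PP\,\|\,\QQ^*)$ is at most $C\delta^3$ times the expected number of cells under $\PP$, and so at most $C\eta^2$. Pinsker's inequality, $d_{\mathrm{TV}}^2\le\mathrm{KL}/2$, gives $d_{\mathrm{TV}}(\PP,\QQ^*)\le C\eta$. The first claim follows from
\[
1-d(N,L)=\sum_{T\text{ simple}}\min\{\PP(T),\QQ(T)\}
\ge\sum_{T\text{ simple}}\min\{\PP(T),\QQ^*(T)\}
\ge1-\Pcol-C\eta .
\]

For the second claim, decompose according to the first level with a non-simple outcome and the history before that level. Each simple history is at least as likely under $\QQ$ as under $\QQ^*$. Given the history, taking products over the cells of the next level,
\[
1-\prod(1-\alpha_n')\ge1-\prod(1-c\,\alpha_n)\ge c\Bigl(1-\prod(1-\alpha_n)\Bigr),
\]
because the middle expression is concave in $c\in[0,1]$. Summing gives $\Pdbl\ge c\,\QQ^*(\text{not simple})\ge c\,(\Pcol-C\eta)$.
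\end{proof}

\subsection{The probability of a collision}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Gcal_j$ be generated by the atoms and coins up to time $jh$. Put
\[
\Lambda_j=-\sum_{v:\,n_v(jh)\ge1}\log\bigl(1-\alpha_{n_v(jh)}\bigr),\qquad \Lambda=\sum_{j=0}^{L-1}\Lambda_j .
\]
Then $\Lambda_j$ is $\Gcal_j$-measurable, and $e^{-\Lambda_j}$ is the conditional probability, given $\Gcal_j$, of no collision at level $j$. Let $I_j$ indicate that there is no collision at the levels before $j$, so that $\Pcol=1-\EE I_L$.

In steps (i)--(iv) we let $N\to\infty$ along an arbitrary sequence of pairs $(N,L)$, and we write $x=L_N/L$.

\medskip\noindent\textbf{(i) The accumulated hazard.}
Suppose that $x$ is bounded. Then $\delta\to0$ and $h/q\to0$. By Lemma~\ref{lem:cell},
\[
\Lambda_j=h^2K_N(jh;\omega)(1+O(\delta)),\qquad |\omega-c_0f_2|\le C(f_0+f_1).
\]
Proposition~\ref{prop:counts}(c) bounds the expected contribution to $\Lambda$ of the levels with $jh\notin J_N$ by
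\begin{equation}\label{eq:early}
Ch\,q^{-5/2}m_N\exp(-aq^{-1/4})=o(x).
\end{equation}
For $jh\in J_N$, Proposition~\ref{prop:counts}(b) gives
\[
K_N(jh;\omega)=q^{-2}m_N(jh)\bigl(2c_0V_N+o(1)\bigr),
\]
with an error that tends to zero in $L^2$, uniformly in $j$. Summing a geometric series gives $h\sum_{j<L,\,jh\in J_N}m_N(jh)\sim m_Nq/a$. Since $L_N=2c_0m_N/(aq)$, we conclude that
\begin{equation}\label{eq:hazard}
\EE\,|\Lambda/x-V_N|\to0 .
\end{equation}
Proposition~\ref{prop:counts}(c) also gives
\begin{equation}\label{eq:eta}
\eta\le Ch(\log N)^{3/2}q^{-1/4}m_N^{1/2}=o(x).
\end{equation}

\medskip\noindent\textbf{(ii) The case $x\to x_0\in(0,\infty)$.}
Let $j_0=\lceil L/2\rceil$, so that $V_N$ is $\Gcal_{j_0}$-measurable. For $j_0\le j\le L$, the variables
\[
U_j=\one\{\text{no collision at levels }j_0,\dots,j-1\}\,
\exp\bigl(\Lambda_{j_0}+\dots+\Lambda_{j-1}-xV_N\bigr)
\]
form a non-negative martingale with $U_{j_0}=e^{-xV_N}$. Let $\sigma$ be the first $j\in[j_0,L)$ with $\Lambda_{j_0}+\dots+\Lambda_j>xV_N+1$, and let $\sigma=L$ if there is none. This is a stopping time, and $0\le U_\sigma\le e$.

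By \eqref{eq:early}, the probability of a collision before level $j_0$ tends to zero. By \eqref{eq:early} and \eqref{eq:hazard}, the exponent in $U_L$ tends to zero in probability, and so $\sigma=L$ with probability tending to one. Hence $U_\sigma-I_L\to0$ in probability. Bounded convergence and optional stopping give
\[
1-\Pcol=\EE U_\sigma+o(1)=\EE e^{-xV_N}+o(1)\to\varphi(x_0).
\]

\medskip\noindent\textbf{(iii) The case $x\to0$.}
We have $\Pcol=\sum_{j<L}\EE[I_j(1-e^{-\Lambda_j})]$, and therefore
\[
\EE\bigl[I_L(1-e^{-\Lambda})\bigr]\le\Pcol\le\EE\Lambda\sim x .
\]
In particular, $I_L\to1$ in probability. By \eqref{eq:hazard}, $I_L(1-e^{-\Lambda})/x$ converges in distribution to $W$. Fatou's lemma and $\EE W=1$ now give $\Pcol\sim x\sim1-\varphi(x)$.

\medskip\noindent\textbf{(iv) The case $x\to\infty$.}
Fix $M>0$ and put $L'=L\lceil x/M\rceil$, so that $L_N/L'\to M$. The grid for $L'$ refines the grid for $L$, so a collision for $L'$ forces a collision for $L$. Step (ii) gives $\liminf\Pcol(N,L)\ge1-\varphi(M)$. Since $W>0$, letting $M\to\infty$ shows that $\Pcol\to1$, and also $1-\varphi(x)\to1$.

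Every sequence has a subsequence in one of these three cases. Thus
\begin{equation}\label{eq:col}
\Pcol(N,L)\sim1-\varphi(L_N/L)\quad\text{uniformly in }L .
\end{equation}
In cases (ii) and (iii), we have $d(N,L)\sim\Pcol$ by \eqref{eq:trivial}, Lemma~\ref{lem:reduction} and \eqref{eq:eta}. In case (iv), the same follows from \eqref{eq:trivial} alone. This proves \eqref{eq:profile}.

\medskip\noindent\textbf{(v) Bounds for all $N$ and $L$.}
Fix a sufficiently large $N_0$. For $N\ge N_0$, the upper bound in \eqref{eq:order} follows from \eqref{eq:profile} and $1-\varphi(x)\le\min\{1,x\}$. For $N<N_0$, we have $\EE K_N(t;f_0)\le N_0e^{\lambda_r}$. If $\delta\le\delta_0$, then both $\Pcol$ and $\eta$ are $O(h)$, and Lemma~\ref{lem:reduction} applies. If $\delta>\delta_0$, then $L$ is bounded and the upper bound is trivial.

For the lower bound it suffices, by \eqref{eq:trivial}, to bound $\Pdbl$. Lemma~\ref{lem:reduction}, together with \eqref{eq:eta}, \eqref{eq:col} and the concavity of $1-\varphi$, gives
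\begin{equation}\label{eq:dbl}
\Pdbl(N,L)\ge c\,L_N/L\qquad(N\ge N_0,\ L\ge L_N).
\end{equation}
A double node remains double when objects are added, so $\Pdbl$ is non-decreasing in $N$. Following a single object through successive first children gives
\[
\Pdbl(N,L)\ge\Pdbl(1,L)\ge\sum_{j=0}^{L-1}(1-\lambda_sh)^j\lambda_s\lambda_rh^2\ge\lambda_r(1-e^{-\lambda_s})/L .
\]
This settles the cases $N<N_0$ and $L<L_{N_0}$. In the remaining case, $L_{N_0}\le L<L_N$. Choose $N'\in[N_0,N)$ with $L_{N'}\le L<L_{N'+1}$. Since $L_{N'+1}\le CL_{N'}$, the bound \eqref{eq:dbl} gives $\Pdbl(N,L)\ge\Pdbl(N',L)\ge c$.
\end{proof}

The lower bound $\Pcol$ applies to every random tree on the same time grid whose adjacent internal nodes lie in different levels. By \eqref{eq:profile} and \eqref{eq:col}, the nested scheme is therefore optimal among all such approximations as $N\to\infty$, including the leading constant.

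\section{Conclusion and future work}\label{sec:conclusion}

We have found the depth at which the nested scheme begins to reproduce the beta diffusion tree, and the error at every depth. One random variable governs both the shape of this transition and the number of features.

Our lower bounds use the tree structure. If only the feature allocation at the leaves is retained, the upper bound in Theorem~\ref{thm:main} still holds, but we have not shown that it is sharp, and fewer levels may suffice. We have also kept the rates constant in time. Since the collisions concentrate near time $1$, rates that vary with time, or levels of unequal length, could lead to a different threshold.

\appendix

\section{The branching process of frequencies}\label{app}

We prove Proposition~\ref{prop:counts} in three stages. We first study power sums of the frequencies, then pass to other sums by Mellin inversion, and finally control the randomness of the coins.

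\subsection{Additive martingales}

For $\Rea z,\Rea w>0$, put $Z_t(z)=\sum_vX_v(t)^z$, where the sum is over the paths born by time $t$. Put $M_t(z)=e^{-t\kappa(z)}Z_t(z)$ and
\[
\gamma(z,w)=aB(z+w,\theta_r)+\int\bigl(1-(1-u)^z\bigr)\bigl(1-(1-u)^w\bigr)\nu_s(\dee u).
\]
Expanding the gamma functions gives, as $z,w\to0$,
\begin{equation}\label{eq:expand}
\kappa(z)=\frac az+\kappa_0+O(|z|),\qquad \gamma(z,w)=\frac a{z+w}+O(1).
\end{equation}

\begin{lem}\label{lem:moments}
The process $M_t(z)$ is a martingale with mean one, and
\begin{equation}\label{eq:second}
\EE[M_t(z)M_{t'}(w)]=1+\gamma(z,w)\int_0^{\min\{t,t'\}}e^{-s(\kappa(z)+\kappa(w)-\kappa(z+w))}\dee s .
\end{equation}
\end{lem}

\begin{proof}
First restrict $\nu_r$ to $(\varepsilon,1)$ and $\nu_s$ to $(\varepsilon',1)$, also in the integrals that define $\kappa$ and $\gamma$. All rates are then finite, and $|Z_t(z)|$ is bounded by the number of paths, which is a Yule process. On a path of frequency $X$, a replicate atom changes $Z(z)$ by $X^zu^z$, and a stop atom changes it by $-X^z(1-(1-u)^z)$. The forward equations give $\EE Z_t(z)=e^{t\kappa(z)}$ and
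\[
\frac{\dee}{\dee t}\EE[Z_t(z)Z_t(w)]=(\kappa(z)+\kappa(w))\,\EE[Z_t(z)Z_t(w)]+\gamma(z,w)\,e^{t\kappa(z+w)} .
\]
This proves \eqref{eq:second} for $t=t'$ in the truncated model.

Let $\varepsilon'\to0$, using domination by the Yule process. Then let $\varepsilon\to0$. For real arguments use monotone convergence, and for complex arguments use domination by $Z_t(\Rea z)$ and $Z_t(\Rea w)$. The martingale property follows from the mean and the branching property, and it gives the case $t\ne t'$.
\end{proof}

We define $V_N=M_{1/2}(q_N)$. By \eqref{eq:expand}, the right side of \eqref{eq:second} tends to $4/3$ when $q\to0$, $z/q\to1$ and $w/q\to1$, uniformly in $t,t'\ge1/2$. In particular, $\EE V_N^2\to4/3$. Since $\overline{M_t(z)}=M_t(\bar z)$, expanding the square also gives
\begin{equation}\label{eq:close}
\sup_{t\ge1/2}\ \sup_{|y|\le q^{7/5}}\|M_t(q+\ii y)-V_N\|_2\to0 .
\end{equation}
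For small $q$, the martingale $M_t(q)$ is therefore bounded in $L^2$, and its limit $M_\infty(q)$ satisfies $\|M_\infty(q)-V_N\|_2\to0$.

\begin{lem}\label{lem:W}
Equation \eqref{eq:fixed} has a unique non-negative solution in law with unit means and finite variances. Its marginals all have the law of one variable $W>0$, and \eqref{eq:cov} and \eqref{eq:phi} hold. Moreover, Proposition~\ref{prop:counts}(a) holds.
\end{lem}

\begin{proof}
\textbf{(i) The limiting equation.}
Decompose $M_t(q)$ according to the replicate atoms of the root path, and let $t\to\infty$. This gives
\begin{equation}\label{eq:root}
M_\infty(q)=\sum_{(t,u)}e^{-t\kappa(q)}\bigl(uX_\varnothing(t)\bigr)^qM_\infty^{(t,u)}(q),
\end{equation}
where the $M^{(t,u)}_\infty$ are independent copies of $M_\infty$, independent of the atoms of the root. Indeed, Fatou's lemma gives the inequality ``$\ge$'', and both sides have mean one by \eqref{eq:kappa}.

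Fix $s_1,\dots,s_d>0$. Put $z_k=q_{\lfloor N^{s_k}\rfloor}$, so that $z_k/q\to s_k^{-1/2}$, and let $\Phi_N$ be the Laplace transform of $(M_\infty(z_k))_{k\le d}$. In \eqref{eq:root}, condition on the stop atoms of the root and apply the Poisson exponential formula. Substituting $t=q\tau/a$ and $u=e^{-y/q}$, we get
\[
\Phi_N(\xi)=\EE\exp\Bigl\{-\int_0^\infty\!\!\int_0^\infty\bigl[1-\Phi_N\bigl((\xi_kw_{N,k})_k\bigr)\bigr](1-e^{-y/q})^{\theta_r-1}\dee\tau\,\dee y\Bigr\},
\]
where, almost surely,
\[
w_{N,k}=e^{-\tau q\kappa(z_k)/a-yz_k/q}X_\varnothing(q\tau/a)^{z_k}\ \longrightarrow\ w_k=e^{-\tau\sqrt{s_k}-y/\sqrt{s_k}} .
\]
For large $N$ we have $w_{N,k}\le e^{-c(\tau+y)}$. Each $\Phi_N$ is $1$-Lipschitz in every coordinate, with $\Phi_N(0)=1$. Also, $\int_0^\infty|(1-e^{-y/q})^{\theta_r-1}-1|\,\dee y=O(q)$.

The vectors $(M_\infty(z_k))_k$ are bounded in $L^2$. They are thus tight, and every subsequential limit has unit means and finite variances. By dominated convergence, its Laplace transform satisfies
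\begin{equation}\label{eq:laplace}
\Phi(\xi)=\exp\Bigl\{-\int_0^\infty\!\!\int_0^\infty\bigl[1-\Phi\bigl((\xi_kw_k)_k\bigr)\bigr]\dee\tau\,\dee y\Bigr\}.
\end{equation}
This is \eqref{eq:fixed}.

\medskip\noindent\textbf{(ii) Uniqueness.}
We use the standard contraction argument for such equations. For two solutions with unit means and finite variances, $D=\sup_{\xi\ne0}|\Phi(\xi)-\tilde\Phi(\xi)|/\sum_k\xi_k^2$ is finite. Since $\iint w_k^2=1/4$, equation \eqref{eq:laplace} gives $D\le D/4$. Hence $D=0$, and the whole sequence converges. This proves existence, uniqueness and Proposition~\ref{prop:counts}(a).

\medskip\noindent\textbf{(iii) Covariance and marginal law.}
Campbell's formula applied to \eqref{eq:fixed} gives
\[
\Cov(W_s,W_{s'})=\EE[W_sW_{s'}]\,\frac{\sqrt{ss'}}{(\sqrt s+\sqrt{s'})^2},
\]
which rearranges to \eqref{eq:cov}.

For $d=1$, a change of variables removes $s_1$ from \eqref{eq:laplace}. The function $G(t)=-\log\varphi(e^t)$ then satisfies
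\[
G(t)=\int_{-\infty}^t(t-u)\bigl(1-e^{-G(u)}\bigr)\dee u .
\]
Thus $G''=1-e^{-G}$, and $G$ and $G'$ vanish at $-\infty$. It follows that $G'=\sqrt{2(G-1+e^{-G})}$. Together with $G(t)\sim e^t$ as $t\to-\infty$, this gives \eqref{eq:phi}. Finally, $G$ is convex and strictly increasing, so $G(\infty)=\infty$. Hence $W>0$ almost surely.
\end{proof}

\subsection{Sums over the frequencies}

We use the identities
\begin{equation}\label{eq:mq}
\log N=a/q^2,\qquad m_N=e^{2a/q+\kappa_0}\sqrt{q/(4\pi a)} .
\end{equation}

\begin{lem}\label{lem:saddle}
Let $g$ be continuous on $[0,\infty)$ with $g(0)=0$. Suppose that $\hat g(z)=\int_0^\infty g(x)x^{-z-1}\dee x$ converges absolutely for $0<\Rea z<1$. Suppose also that, for an integer $p\ge-1$ and a constant $c_g$,
\[
\lim_{z\to0}z^{p+1}\hat g(z)=c_g,
\qquad
|\hat g(q+\ii y)|\le Cq^{-p-1}(1+|y|)^{-2}\quad(0<q\le\tfrac12,\ y\in\mathbb R).
\]
Then, as $N\to\infty$,
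\[
\sup_{t\in J_N}\Bigl\|\frac{q^p}{m_N(t)}\sum_vg(NX_v(t))-c_gV_N\Bigr\|_2\to0 .
\]
\end{lem}

\begin{proof}
Write $z=q+\ii y$. Since $Z_t(q)<\infty$, Mellin inversion and Fubini's theorem give
\[
\sum_vg(NX_v(t))=\frac1{2\pi}\int_{\mathbb R}\hat g(z)N^ze^{t\kappa(z)}M_t(z)\,\dee y .
\]

\noindent\textbf{(i) The range $|y|\le q^{7/5}$.}
We have $az/q^2+a/z=2a/q-ay^2/(q^2z)$ and $1/z-1/q=O(|y|/q^2)$. In this range, $|y|^3/q^4\le q^{1/5}$ and $(1-t)|y|/q^2\le q^{3/20}$. So \eqref{eq:expand} gives, uniformly in $y$ and $t$,
\[
z\log N+t\kappa(z)=\frac{2a}q+\kappa_0-\frac{(1-t)a}q-\frac{ay^2}{q^3}+o(1).
\]
Also $\hat g(z)=q^{-p-1}(c_g+o(1))$, and the integral of $e^{-ay^2/q^3}$ over the range is asymptotic to $\sqrt{\pi q^3/a}$. By \eqref{eq:close}, \eqref{eq:mq} and Minkowski's inequality, this range contributes $q^{-p}m_N(t)(c_gV_N+o(1))$, with the error uniformly small in $L^2$.

\medskip\noindent\textbf{(ii) The range $|y|>q^{7/5}$.}
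The function $B(z,\theta_r)-1/z=\int_0^1u^{z-1}((1-u)^{\theta_r-1}-1)\dee u$ is bounded on $\Rea z>0$. The integral against $\nu_s$ in \eqref{eq:kappa} has non-negative real part. Hence
\[
\Rea\kappa(z)\le\frac{aq}{q^2+y^2}+C\le\frac aq-\frac a2q^{-1/5}+C .
\]
For small $q$, the quantity $\kappa(2q)/2=a/(4q)+O(1)$ is also below the right side. Next, the inequality $|1-(1-u)^z|^2\le4|z\log(1-u)|^{1/2}$ gives $\gamma(z,\bar z)\le C(q^{-1}+|z|^{1/2})$. For $t\in[1/2,1]$, equation \eqref{eq:second} now yields
\begin{align*}
\|Z_t(z)\|_2&\le(1+\gamma(z,\bar z))^{1/2}\exp\bigl(t\max\{\Rea\kappa(z),\kappa(2q)/2\}\bigr)\\
&\le Cq^{-1/2}(1+|y|)^{1/4}\exp\bigl(ta/q-aq^{-1/5}/4\bigr).
\end{align*}
Since $|N^z|=e^{a/q}$, the contribution of this range has $L^2$ norm at most
\[
Cq^{-p-2}m_N(t)\exp(-aq^{-1/5}/4)=o\bigl(q^{-p}m_N(t)\bigr).\qedhere
\]
\end{proof}

\subsection{From frequencies to features}

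\begin{proof}[Proof of Proposition~\ref{prop:counts}]
Part (a) was proved in Lemma~\ref{lem:W}. Below, $\zeta$ is a binomial variable with parameters $N$ and $x$.

\medskip\noindent\textbf{(i) The bound on the mean.}
We have $f_p(n)\le p!\,q^{-p}n^q$, and Jensen's inequality gives $\EE\zeta^q\le(Nx)^q$ for $q\le1$. By Theorem~\ref{thm:definetti} and Lemma~\ref{lem:moments},
\[
\EE K_N(t;f_p)\le p!\,q^{-p}N^qe^{t\kappa(q)}.
\]
Part (c) follows from \eqref{eq:expand} and \eqref{eq:mq}.

\medskip\noindent\textbf{(ii) Conditional means.}
For $p\ge0$, let $g_p(y)=y$ on $[0,1]$ and $g_p(y)=\sum_{k=0}^p(\log y)^k/k!$ on $[1,\infty)$. Let $g_{-1}(y)=\min\{y,1/y\}$. Then
\[
\hat g_p(z)=\frac1{z^{p+1}(1-z)},\qquad\hat g_{-1}(z)=\frac2{1-z^2}.
\]
Lemma~\ref{lem:saddle} applies to $g_p$ with index $p$ and $c_g=1$, and to $g_{-1}$ with index $-1$ and $c_g=2$.

We claim that for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $N$ and $x$,
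\begin{equation}\label{eq:compare}
|\EE f_p(\zeta)-p!\,g_p(Nx)|\le\varepsilon g_p(Nx)+C_\varepsilon g_{-1}(Nx).
\end{equation}
Put $y=Nx$. As $y\to\infty$, Chebyshev's inequality shows that $\zeta/y\to1$ in probability, uniformly in $N$. For $y\ge e$ we have $f_p(\zeta)/(\log y)^p\le(1+\log_+(\zeta/y))^p$, which is bounded in $L^2$ because $\EE\zeta/y=1$. Hence $\EE f_p(\zeta)\sim(\log y)^p\sim p!\,g_p(y)$, which proves \eqref{eq:compare} for $y$ above some $y_\varepsilon\ge1$. For $y\le y_\varepsilon$, both terms on its left side are at most $Cy\le Cy_\varepsilon^2g_{-1}(y)$. This proves the claim.

Sum \eqref{eq:compare} over $x=X_v(t)$ and multiply by $q^p/m_N(t)$. By Lemma~\ref{lem:saddle}, the right side has $L^2$ norm at most $C\varepsilon+CC_\varepsilon q^{p+1}$. This proves the first estimate in (b) with $K_N(t;f_p)$ replaced by its conditional mean given $\Ecal$.

For the second estimate, we use the fact that the law of $\zeta$ is within total variation distance $x$ of the Poisson law with mean $Nx$ \citep[Theorem~1]{BH}. Thus $\EE[K_N(t;\one_{\{j\}})\mid\Ecal]$ differs from $\sum_vg(NX_v(t))$, where $g(y)=e^{-y}y^j/j!$, by at most $Z_t(1)$. This error is bounded in $L^2$, while $q\,m_N(t)\to\infty$ uniformly on $J_N$. Since $\hat g(z)=\Gamma(j-z)/j!$, Lemma~\ref{lem:saddle} applies with index $-1$ and $c_g=1/j$.

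\medskip\noindent\textbf{(iii) Conditional variances.}
Even given $\Ecal$, the counts on different paths are dependent, because they share coins. We use instead the independence of the objects and the Efron--Stein inequality \citep[Theorem~3.1]{BLM}. It states that if $F$ is a square-integrable function of independent variables, and $F^{(k)}$ does not depend on the $k$-th of them, then $\Var F\le\sum_k\EE(F-F^{(k)})^2$.

Let $f$ be $f_p$ or $\one_{\{j\}}$, and let $F=K_N(t;f)$. Let $F^{(k)}$ be the same count with object $k$ deleted. For $1\le n\le N$ we have $|f(n)-f(n-1)|\le D/n$, where $D=C(\log N)^C$. Therefore
\[
|F-F^{(k)}|\le DH_k,\qquad H_k=\sum_{v:\,k\text{ is on }v\text{ at time }t}\frac1{n_v(t)} .
\]
Observe that $\sum_kH_k=K_N(t;f_0)$. Also $H_k\le Y_k$, where $Y_k$ is the number of particles of object $k$ at time $t$. By comparison with a Yule process, $Y_k$ is stochastically dominated by a geometric variable with mean $e^{\lambda_r}$. For a large constant $C'$, it follows that
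\[
\EE\sum_kH_k^2\le C'(\log N)\,\EE K_N(t;f_0)+N\,\EE\bigl[Y_1^2\one\{Y_1>C'\log N\}\bigr],
\]
and the last term is at most one.

For large $N$ and $t\in J_N$ we have $m_N(t)\ge e^{a/q}$. Part (c) then gives
\[
\EE\Var(F\mid\Ecal)\le q^{-C}m_N(t)=o\bigl(q^2m_N(t)^2\bigr),
\]
uniformly on $J_N$. Together with step (ii), this proves (b).
\end{proof}

\end{document}
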